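\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\fm}{\mathfrak m}
\newcommand{\vth}{v_{\mathrm{th}}}
\newcommand{\vco}{v_{\mathrm{const}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{The Cost of Threshold Entry to an Irreversible\\ Investment Plan with Non Convex Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Angelis, Ferrari, Martyr and Moriarty showed that the best time to enter an electricity delivery contract, under an Ornstein-Uhlenbeck spot price, need not be a first passage below a threshold. We determine how much a threshold rule can lose. In their time-homogeneous model the optimal profit is at most twice that of the best constant threshold, and the factor $2$ is sharp. If the price may have any bounded continuous seasonal mean, no constant factor suffices, even for time-dependent thresholds. For fixed demand rate, mean reversion rate and volatility, the worst ratio is $(1/e+o(1))\ln R$ as $R\to\infty$, where $R$ bounds the ratio of the investor's largest and smallest exposure to the price.
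\end{abstract}

\noindent\textbf{MSC2010 Classification:} 60G40, 93E20, 60G15, 60G70.

\noindent\textbf{JEL Classification:} C61, D92, Q41.

\noindent\textbf{Key words:} optimal stopping, threshold rules, irreversible investment, seasonal prices, double sum method.

\section{Introduction}

In this paper we ask how much profit is lost when entry into an investment plan is decided by a price threshold. The plan is the one studied by De Angelis, Ferrari, Martyr and Moriarty \cite{DFMM}. An investor chooses when to accept a premium in exchange for delivering a unit of electricity at a random time. After accepting, she may charge a store at the spot price, which can be negative, and she pays a penalty for any shortfall at delivery.

The charging problem has three regimes \cite{DFM}, and the entry problem is solved in \cite{DFMM} in two of them. In the \emph{reflecting} regime one should enter when the price first falls below a threshold. In the \emph{repelling} regime the entry set can be a half-line together with a separate interval. The value of this extra structure is not estimated in \cite{DFMM}. The analysis there also relies on a time-homogeneous price, whereas electricity prices are commonly modelled as a seasonal function plus an Ornstein-Uhlenbeck process \cite{LS}.

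Threshold rules have been central to investment timing since \cite{MS}. Conditions for their optimality are given in \cite{AS,CI,Vi}, and another investment problem with a disconnected stopping set appears in \cite{DMV}. The loss from simple rules is examined numerically in \cite{McD}, where it is found to be small for a variety of parameters. Sharp worst-case guarantees for threshold rules are known in the theory of prophet inequalities \cite{GMZ,SC}, but these concern independent observations and a clairvoyant benchmark. We know of no earlier worst-case estimate for the entry problem.

For the model of \cite{DFMM} we show that optimal entry can at most double the profit of the best constant threshold, and that it can come arbitrarily close to doing so. Our main result concerns seasonal prices, for which we allow the threshold to be any Borel function of time. Nothing is then lost in the reflecting regime. In general the loss is governed by an \emph{exposure ratio}, which in the repelling regime is proportional to the penalty per unit of missing inventory. Fix the demand rate, the mean reversion rate and the volatility, and let $\Gamma(R)$ be the worst ratio of optimal profit to threshold profit among problems with exposure ratio at most $R$. We prove that
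\[
\Gamma(R)\le 1+\ln R\quad\text{for all }R\ge1,\qquad\qquad \lim_{R\to\infty}\frac{\Gamma(R)}{\ln R}=\frac1e .
\]
The examples lie in the repelling regime. The upper bounds hold in every regime, including the one left open in \cite{DFMM}, because they do not require a solution of the charging problem.

Several of our tools are borrowed. The separation of entry from charging follows \cite{DFMM,GP}, and the reflecting case uses a lattice argument in the manner of \cite{To}. The bound $1+\ln R$ comes from averaging on a logarithmic scale, a device familiar from online search \cite{EFKT}. For the constant $1/e$ we combine mixtures of martingales, as in \cite{RS}, with a version of Pickands' double sum method \cite{Pi}.

Sections \ref{sec:form} and \ref{sec:dec} set up the problem and reduce it to optimal stopping. Section \ref{sec:hom} treats time-homogeneous prices and Section \ref{sec:seas} seasonal ones. Three technical proofs and some Gaussian estimates are placed in appendices after the conclusion.

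\section{Problem Formulation}\label{sec:form}

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$, and fix $\lambda,\theta,\sigma>0$ throughout. The spot price is
\begin{equation}\label{price}
X_t=f(t)+Z_t,\qquad Z_t=\sigma\int_0^te^{-\theta(t-u)}dB_u,
\end{equation}
where the seasonal mean $f$ is bounded and continuous. The \emph{time-homogeneous} model of \cite{DFMM} is the case $f(t)=\mu+(x-\mu)e^{-\theta t}$, with $\mu>0$ and initial price $x$.

The other data are a premium $P_0>0$, an initial inventory $c\in[0,1)$, and a decreasing, strictly convex penalty $\Phi\in C^2([0,1])$ with $\Phi(1)=0$. A strategy consists of a stopping time $\tau\le\infty$ and an adapted, nondecreasing, left-continuous process $\nu$ with values in $[0,1-c]$ which vanishes on $[0,\tau]$. Demand arrives at an independent exponential time of rate $\lambda$. The expected profit, which is the negative of the cost in \cite[Sec.~2]{DFMM}, is
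\begin{equation}\label{profit}
\cI(\tau,\nu)=\EE\Big[e^{-\lambda\tau}P_0-\int_{[\tau,\infty)}e^{-\lambda t}X_t\,d\nu_t-\int_\tau^\infty\lambda e^{-\lambda t}X_t\Phi(c+\nu_t)\,dt\Big].
\end{equation}
All rewards at time $\infty$ are zero. We put $\Pi(\tau)=\sup_\nu\cI(\tau,\nu)$ and $v=\sup_\tau\Pi(\tau)$.

A \emph{threshold rule} is a stopping time $\tau_b=\inf\{t\ge0:X_t\le b(t)\}$, where $b:[0,\infty)\to[-\infty,\infty]$ is Borel. We compare $v$ with
\[
\vth=\sup_b\Pi(\tau_b)\qquad\text{and}\qquad\vco=\sup_{b\text{ constant}}\Pi(\tau_b).
\]

Define the \emph{exposure} at inventory level $y\in[c,1]$ by
\[
\chi(y)=y-c+\frac{\lambda}{\lambda+\theta}\Phi(y)>0 .
\]
Let $\chi_-$ and $\chi_+$ be its minimum and maximum. The \emph{exposure ratio} is $\chi_+/\chi_-$. We have $\chi'=k/(\lambda+\theta)$, where $k=\lambda+\theta+\lambda\Phi'$ is the function that classifies the regimes in \cite{DFMM}. The reflecting regime is $k>0$ on $[0,1]$ and the repelling regime is $k<0$ on $[0,1]$. In the latter
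\[
\frac{\chi_+}{\chi_-}=\frac{\lambda}{\lambda+\theta}\cdot\frac{\Phi(c)}{1-c}.
\]
Finally, for $R\ge 1$ let $\Gamma(R)$ be the least number $\Gamma\ge1$ such that $v\le\Gamma\,\vth$ for all $(f,\Phi,c,P_0)$ with $\chi_+/\chi_-\le R$.

\section{Decoupling and Preliminary Results}\label{sec:dec}

Let $\cI_{t,x}$ denote \eqref{profit} for the price $u\mapsto f(t+u)+(x-f(t))e^{-\theta u}+Z_u$, which is the price restarted from $x$ at time $t$. Integration by parts shows that $x\mapsto\cI_{t,x}(\tau,\nu)$ is affine with slope $-D(\tau,\nu)$, where
\begin{equation}\label{slope}
D(\tau,\nu)=\EE\int_\tau^\infty(\lambda+\theta)e^{-(\lambda+\theta)u}\chi(c+\nu_u)\,du .
\end{equation}
The profit from immediate entry is $W(t,x)=\sup_\nu\cI_{t,x}(0,\nu)$. For a finite set $\mathbb T\subset(0,\infty)$, let $v_{\mathbb T}$ be the supremum of $\Pi(\tau)$ over stopping times with values in $\mathbb T\cup\{\infty\}$.

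\begin{lemma}\label{lem:dec}
The function $W$ is continuous, $|W(t,x)|\le C(1+|x|)$ for some $C$, and $W(t,\cdot)$ is convex with slopes in $[-\chi_+,-\chi_-]$. Moreover
\[
\Pi(\tau)=\EE\big[e^{-\lambda\tau}W(\tau,X_\tau)\big],\qquad v=\sup_{\mathbb T}v_{\mathbb T},\qquad 0<\vth\le v<\infty .
\]
\end{lemma}
\begin{proof}
The functions $(t,x)\mapsto\cI_{t,x}(0,\nu)$ are equicontinuous, have uniformly linear growth, and have slopes in $[-\chi_+,-\chi_-]$ by \eqref{slope}. This gives the properties of $W$.

Conditioning on $\mathcal F_\tau$ gives $\cI(\tau,\nu)\le\EE[e^{-\lambda\tau}W(\tau,X_\tau)]$. For the converse, equicontinuity lets us partition the $(t,x)$-plane into countably many Borel sets, on each of which a single control is $\eps$-optimal. At time $\tau$ we apply the control attached to $(\tau,X_\tau)$ to the Brownian motion $B_{\tau+\cdot}-B_\tau$.

Next round $\tau$ up to the set $\{j/n:1\le j\le n^2\}\cup\{\infty\}$. Since $\sup_te^{-\lambda t}|X_t|$ is integrable, dominated convergence gives $v=\sup_{\mathbb T}v_{\mathbb T}<\infty$. Entering at time $1$ if $W(1,X_1)\ge1$, and never otherwise, shows that $\vth>0$.
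\end{proof}

The proof uses neither strict convexity of $\Phi$ nor $P_0>0$. The next lemma allows us to drop both conditions when building examples.

\begin{lemma}\label{lem:lin}
Let $c=0$, $P_0\ge0$ and $\Phi(y)=r(1-y)$ with $\lambda r>\lambda+\theta$. Then
\begin{equation}\label{linear}
\Pi(\tau)=\sup_{\zeta\ge\tau}\EE\Big[e^{-\lambda\tau}P_0-r\int_\tau^\zeta\lambda e^{-\lambda t}X_t\,dt-e^{-\lambda\zeta}X_\zeta\Big],
\end{equation}
where $\zeta$ ranges over stopping times. This $\Pi$ is the limit, uniformly in $\tau$, of the profits of problems in the repelling regime which satisfy all assumptions of Section \ref{sec:form} and have exposure ratio $\lambda r/(\lambda+\theta)$.
\end{lemma}
\begin{proof}
We have $\nu_t=\int_0^1\mathbf 1_{\{\zeta_y<t\}}dy$ with $\zeta_y=\inf\{t:\nu_t>y\}$, and \eqref{profit} is affine in $\nu$. This gives \eqref{linear}. For the second claim use the premium $P_0+\eps$ and the penalty $(r-\eps y)(1-y)$. They change \eqref{profit} by at most $\eps(1+\sup_t\EE|X_t|)$.
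\end{proof}

\section{The Time-Homogeneous Case}\label{sec:hom}

The investor has two sources of profit: the premium, and the chance of negative prices. A constant threshold may have to give up one of them, whereas a disconnected entry set can collect both.

\begin{theorem}\label{thm:two}
In the time-homogeneous model $v\le2\vco$. For every $\eps>0$ there are $\mu,x,P_0,\Phi$, in the repelling regime and with $c=0$, such that $v>(2-\eps)\vco$.
\end{theorem}
\begin{proof}
Here $W$ does not depend on $t$. Let $\mathbb L_X$ be the generator of $X$, let $T_y$ be the hitting time of $y$, and let $\phi$ be the positive decreasing solution of $\mathbb L_X\phi=\lambda\phi$ with $\phi(x)=1$. Recall that $\EE_{y'}[e^{-\lambda T_y}]=\phi(y')/\phi(y)$ for $y'\ge y$, and that $\phi$ grows faster than any polynomial at $-\infty$ (see the formulas in \cite[App.~B]{DFMM}).

\emph{Step 1. The bound.} For $y\le x$ the threshold $y$ earns $W(y)/\phi(y)$, so $W(y)\le\vco\,\phi(y)$. For $y\ge x$ we have $W(y)\le W(x)\le\vco$. Thus $W\le\vco(1+\phi)$. Since $e^{-\lambda t}\phi(X_t)$ is a supermartingale, $v\le2\vco$.

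\emph{Step 2. A limiting problem.} In Lemma \ref{lem:lin} take $P_0=rp$ and let $r\to\infty$. Then $\Pi(\tau)/r$ converges, uniformly in $\tau$, to $\EE[e^{-\lambda\tau}(p+w(X_\tau))]$, where
\[
w(y)=\sup_\zeta\EE_y\Big[-\int_0^\zeta\lambda e^{-\lambda t}X_t\,dt\Big].
\]
It is enough to find an example for the reward $p+w$. The function $w$ is convex and nonnegative, and it is positive on $(-\infty,0)$.

Let $\mu\ge\max(2,\sigma^2/\theta)$ and $\bar w(y)=\frac{\lambda}{\theta\mu}((1-y)^+)^2$. For $y<1$,
\[
(\mathbb L_X-\lambda)\bar w(y)\le\frac{\lambda}{\theta\mu}\big[\sigma^2-2\theta(\mu-y)(1-y)\big]\le\lambda y,
\]
and for $y>1$ the inequality $(\mathbb L_X-\lambda)\bar w(y)\le\lambda y$ is trivial. It\^o's formula gives $w\le\bar w$. Hence $w=0$ on $[1,\infty)$, and $w/\phi$ attains a positive maximum at some $a<1$.

\emph{Step 3. The example.} Take $x=2$ and $p=w(a)/\phi(a)$. A constant threshold $b\ge1$ earns at most $p$. A constant threshold $b<1$ earns
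\[
\frac{p+w(b)}{\phi(b)}\le p\big(1+\EE_2[e^{-\lambda T_1}]\big).
\]
For $\tau=T_a\wedge T_3$, optional stopping gives $\phi(a)\EE[e^{-\lambda\tau};X_\tau=a]\ge1-\phi(3)$. So $\tau$ earns at least
\[
p\big(\EE_2[e^{-\lambda T_3}]+1-\EE_3[e^{-\lambda T_2}]\big).
\]
As $\mu\to\infty$, \eqref{price} shows that almost surely the hitting time of a level above the initial price tends to $0$, and that of a level below it tends to $\infty$. The ratio of the last two bounds therefore tends to $2$.
\end{proof}

\section{The Seasonal Case}\label{sec:seas}

From now on $f$ is any bounded continuous function. Our main result is the following.

\begin{theorem}\label{thm:main}
For all fixed $\lambda,\theta,\sigma>0$ we have $\Gamma(R)\le1+\ln R$ for $R\ge1$, and
\[
\lim_{R\to\infty}\frac{\Gamma(R)}{\ln R}=\frac1e .
\]
The limit is unchanged if we admit only problems in the repelling regime with $c=0$ and with $f$ smooth, positive and periodic.
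\end{theorem}

The theorem follows from Propositions \ref{prop:log}, \ref{prop:lower} and \ref{prop:upper}.

\subsection{Two General Bounds}

We first check that the optimality of thresholds in the reflecting regime survives seasonality.

\begin{prop}
If $k\ge0$ on $[c,1]$ then $v=\vth$.
\end{prop}
\begin{proof}
Fix $\mathbb T$ and $t\in\mathbb T$, and let $\widetilde W(t,x)$ be the value of not entering at $t$ in the problem $v_{\mathbb T}$. For any strategies $(\tau,\nu)$ and $(0,\nu')$, \eqref{profit} gives
\[
\cI_{t,x}(\tau,\nu)+\cI_{t,x}(0,\nu')=\cI_{t,x}(0,\nu\vee\nu')+\cI_{t,x}(\tau,\nu\wedge\nu').
\]
As $\chi$ is positive and nondecreasing, $D(\tau,\nu\wedge\nu')\le D(0,\nu')$. Hence for $x<x'$
\[
\cI_{t,x}(\tau,\nu)+\cI_{t,x'}(0,\nu')\le\cI_{t,x}(0,\nu\vee\nu')+\cI_{t,x'}(\tau,\nu\wedge\nu').
\]
Taking suprema shows that $W-\widetilde W$ is nonincreasing in $x$. The optimal rule, which enters when $W\ge\widetilde W$, is thus a threshold rule. So $v_{\mathbb T}\le\vth$, and Lemma \ref{lem:dec} concludes the proof.
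\end{proof}

\begin{prop}\label{prop:log}
In every regime $v\le\big(1+\ln(\chi_+/\chi_-)\big)\vth$.
\end{prop}
\begin{proof}
For $\alpha>0$ let $L_\alpha(t,x)=\inf_y\{W^+(t,y)+\alpha(y-x)\}$. This is the highest line of slope $-\alpha$ below $W^+(t,\cdot)$, or $-\infty$ if there is none.

Fix $\mathbb T$ and consider stopping on $\mathbb T$ with reward $e^{-\lambda t}L_\alpha^+$. By backward induction the continuation value, in current money, is nonnegative and $\alpha$-Lipschitz in $x$. The set where $L_\alpha$ strictly exceeds it is therefore of the form $(-\infty,b(t))$. It is optimal to stop on first entering this set, and there $W\ge L_\alpha>0$. As $X_t$ has no atoms for $t>0$, we get
\begin{equation}\label{lines}
\EE\big[e^{-\lambda\tau}L_\alpha^+(\tau,X_\tau)\big]\le\vth
\end{equation}
for all $\tau$ with values in $\mathbb T\cup\{\infty\}$.

Suppose that $W(t,x)>0$, and take a supporting line of $W(t,\cdot)$ at $x$, with slope $-\alpha_0$. For $\alpha\le\alpha_0$ this line multiplied by $\alpha/\alpha_0$ lies below $W^+$. Hence $L_\alpha(t,x)\ge(\alpha/\alpha_0)W(t,x)$. Since $\alpha_0\in[\chi_-,\chi_+]$, it follows that
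\[
W^+\le L^+_{\chi_-}+\int_{\chi_-}^{\chi_+}L_\alpha^+\,\frac{d\alpha}{\alpha}.
\]
Now apply \eqref{lines} and Lemma \ref{lem:dec}.
\end{proof}

\subsection{Construction of the Extremal Examples}

We first describe the idea. Let $Y$ measure the depth of a rare fall in the price, scaled so that its density is proportional to $e^{-y}$. Suppose that the investor sees $Y$ and is then offered, in quick succession, the rewards $e^\beta(Y-\beta)$, with $\beta$ rising from $0$ to $M$. The best choice is $\beta=Y-1$, which earns about $\int_0^Me^{y-1}e^{-y}dy=M/e$. Thus a lower price calls for \emph{later} entry. Under a threshold rule a lower price leads to \emph{earlier} entry, and this limits the profit to $\int_0^\infty ue^{-u}du=1$. We realise the offers as short troughs of $f$, separated by peaks which are too costly to cross with an empty store.

\begin{prop}\label{prop:lower}
For every large integer $M$ there is a problem in the repelling regime, with $c=0$ and $f$ smooth, positive and periodic, such that $\chi_+/\chi_-\le M^{14}e^M$ and $v/\vth\ge(1-o(1))M/e$ as $M\to\infty$.
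\end{prop}
\begin{proof}
By Lemma \ref{lem:lin} we may take $P_0=0$ and $\Phi(y)=r(1-y)$, with $r=M^{14}e^M$. We construct an $f$ which is constant outside a compact subset of $(0,\infty)$. Repeating it with a long period $T$ changes all profits by $O(e^{-\lambda T})$, so periodicity can be arranged at the end.

\emph{Step 1. The seasonal mean.} Put $\fm(dt)=r\lambda e^{-\lambda t}dt$, $n=M^2$ and $\beta_j=j/M$. Starting at time $1$, lay down adjacent intervals $V_0,I_1,V_1,\dots,I_n,V_n$, closed on the left and open on the right, with
\[
\fm(V_j)=1,\qquad\fm(I_j)=Me^{\beta_j}.
\]
Their union $E$ has mass at most $2M^3e^M$, so its length is $O(M^{-11})$. Inside the interior of $I_j$ choose a closed interval $I_j'$ with $\fm(I_j\setminus I_j')\le1$.

Let $L>(r+1)(2M+1)$, to be enlarged below. Choose a smooth function $\beta$ with $\beta=\beta_j$ on $I'_j$, $\beta_j\le\beta\le L$ on $I_j$, and $\beta=L$ outside $\bigcup_jI_j$. With $u_0=M^{-2}\sqrt{\operatorname{Var}Z_1}$ set
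\[
f(t)=u_0\big(M^4+\beta(t)\big),\qquad Y_t=-Z_t/u_0-M^4,\qquad Y=Y_1 .
\]
Then $-X_t=u_0(Y_t-\beta(t))$, and $Y$ has density
\begin{equation}\label{dens}
p_0\exp\Big(-y-\frac{y^2}{2M^4}\Big),\qquad p_0=\frac{e^{-M^4/2}}{\sqrt{2\pi}\,M^2}.
\end{equation}

\emph{Step 2. A good strategy.} On the event $A_j=\{\beta_j\le Y-1<\beta_{j+1}\}$, $1\le j\le n$, enter at the start of $I_j'$ and fill the store at its end. Otherwise never enter. On $A_j$ we have $\EE[Y_t\,|\,\mathcal F_1]=Y+O(M^{-7})$ for $t\in E$. So the conditional profit in \eqref{linear} is at least $(1-o(1))u_0Me^{\beta_j}$. By \eqref{dens}, $\PP(A_j)=(1-o(1))p_0e^{-\beta_j-1}/M$ uniformly in $j$. Summing over $j$ gives
\begin{equation}\label{vlow}
v\ge(1-o(1))\,u_0p_0M^2/e .
\end{equation}

\emph{Step 3. Negligible terms.} Let $\tau\le\zeta$ be arbitrary. Times outside $E$ contribute to \eqref{linear} at most
\[
\EE\Big[\int_{E^c}X_t^-\,\fm(dt)+\sup_{t\notin E}e^{-\lambda t}X_t^-\Big].
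\]
This tends to $0$ as $L\to\infty$, and we fix $L$ so that it is below $u_0p_0$. Times in $E$ contribute at most $u_0\EE[\Xi+Y^*]$, where
\[
\Xi=\int_{[\tau,\zeta)\cap E}(Y_t-\beta(t))\,\fm(dt),\qquad Y^*=\sup_{t\in E}Y_t^+ .
\]
Note that $\Xi\le rY^*$.

Let $\mathcal G=\{\sup_E|Y_t-Y|\le1/M\}$. Off $\mathcal G$, the process $Z$ moves by at least a constant times $M^{-3}$ during a time $O(M^{-11})$. The Gaussian maximal inequality gives $\PP(\mathcal G^c)=O(e^{-c_1M^5})$ for some $c_1>0$. Since $\|Y^*\|_{L^2}=O(M^2)$, we obtain $(r+1)\EE[Y^*;\mathcal G^c]=o(p_0)$. By \eqref{dens} we also have
\[
(r+1)\EE[Y^*;\mathcal G,\,Y>2M]=o(p_0),\qquad\EE[Y^*;\mathcal G]=O(p_0).
\]
The profit of $(\tau,\zeta)$ is therefore at most $u_0\big(\EE[\Xi;\mathcal G,Y\le2M]+O(p_0)\big)$.

\emph{Step 4. Threshold rules.} Let $j(t)$ be the least $j$ such that $I_j$ ends strictly after $t$, with $j(t)=n+1$ if there is none. Work on $\mathcal G\cap\{Y\le2M\}$. There the integrand of $\Xi$ is negative on every $V_j$. If $[\tau,\zeta)$ contains a whole $V_j$ then $\Xi<0$, by the choice of $L$. If it does not, it meets no $I_j$ with $j\ne j(\tau)$. In either case
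\begin{equation}\label{oneblock}
\Xi\le Me^{\beta_{j(\tau)}}\big(Y+1/M-\beta_{j(\tau)}\big)^+ .
\end{equation}

Now let $\tau$ be a threshold rule. The process $\widetilde Z_t=Z_t-Z_1\operatorname{Cov}(Z_t,Z_1)/\operatorname{Var}Z_1$ is independent of $Y$, and the covariances are nonnegative. With $\widetilde Z$ held fixed, each $X_t$ is thus nonincreasing in $Y$, and so is $\tau$. Hence $\beta_{j(\tau)}=\hat\beta(Y)$ for a nonincreasing step function $\hat\beta$ which depends on $\widetilde Z$.

The map $y\mapsto y+1/M-\hat\beta(y)$ is injective and piecewise a translation. By \eqref{dens}, the conditional expectation of the right side of \eqref{oneblock} given $\widetilde Z$ is at most
\[
p_0M\int_{\mathbb R}e^{\hat\beta(y)-y}\big(y+1/M-\hat\beta(y)\big)^+dy\le p_0Me^{1/M}\int_0^\infty ue^{-u}du .
\]
So $\vth\le(1+o(1))u_0p_0M$. Comparison with \eqref{vlow} completes the proof.
\end{proof}

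Since $\Gamma$ is nondecreasing, this gives $\liminf_{R\to\infty}\Gamma(R)/\ln R\ge1/e$.

\subsection{The Matching Upper Bound}\label{sec:upper}

The upper bound is a general fact about convex rewards. Let $\widetilde B$ be a standard Brownian motion and put $\xi_s=\widetilde B_s/\sqrt s$.

\begin{prop}\label{prop:upper}
Let $\mathbb S\subset(0,\infty)$ be finite, and let $R,\Lambda\ge1$. Suppose that $G:\mathbb S\times\mathbb R\to\mathbb R$ and the positive numbers $\kappa_s$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $G(s,\cdot)$ is convex with slopes in $[\kappa_s,R\kappa_s]$.
\item[(b)] $|\ln(\kappa_s/\kappa_{s'})|\le\Lambda|\ln(s/s')|$ for $s,s'\in\mathbb S$.
\item[(c)] $\EE[G(\tau,\xi_\tau)]\le1$ whenever $\tau=\inf\{s\in\mathbb S:\xi_s\ge b_s\}$ with $b_s\in[-\infty,\infty]$.
\end{itemize}
Then for every $\eps>0$ and every stopping time $\tau$ with values in $\mathbb S\cup\{\infty\}$,
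\[
\EE[G(\tau,\xi_\tau)]\le(1/e+\eps)\ln R+C(\eps,\Lambda).
\]
\end{prop}

To apply this to $v_{\mathbb T}$, write $-Z_t=e^{-\theta t}\widetilde B_s$ with $s=\sigma^2(e^{2\theta t}-1)/(2\theta)$, and set
\[
G(s,z)=\frac{e^{-\lambda t}}{\vth}\,W\big(t,f(t)-e^{-\theta t}\sqrt s\,z\big),\qquad\kappa_s=\frac{\chi_-}{\vth}\,e^{-(\lambda+\theta)t}\sqrt s .
\]
Conditions (a) and (c) follow from Lemma \ref{lem:dec}. Condition (b) holds with $\Lambda=1+\lambda/\theta$, because
\[
\frac{d\ln\kappa_s}{d\ln s}=\frac12-\frac{\lambda+\theta}{2\theta}\big(1-e^{-2\theta t}\big).
\]
Hence $\limsup_{R\to\infty}\Gamma(R)/\ln R\le1/e$, which is the remaining claim of Theorem \ref{thm:main}.

To prove Proposition \ref{prop:upper} we divide the state space into cells which follow the rays $\widetilde B_s/s=\text{const}$. A martingale bounds what any rule can earn in one cell. We then colour the cells so that a single threshold rule can collect from almost all cells of one colour, measured by weight.

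\emph{Conventions.} Let $N$ be an integer which is large in terms of $\Lambda$, and put $\ell=N^2$ and $m=N^3$. Then let $K$ be large in terms of $N$ and $\Lambda$. Constants $C$ depend only on $\Lambda$, and constants $C_N$ only on $N$ and $\Lambda$. We write $\eps_N$ for quantities which depend only on $N$ and $\Lambda$ and vanish as $N\to\infty$. Here and in Appendix \ref{app:proofs}, $o(1)$ refers to $K\to\infty$ with $N$ and $\Lambda$ fixed, uniformly in all other data. The standard normal density and tail are $\varphi$ and $\Psi$.

Put $g=(G-K)^+$. A \emph{point} is a pair $(s,z)\in\mathbb S\times\mathbb R$ with $g(s,z)>0$. Condition (c), used with one date, gives
\begin{equation}\label{rare}
\Psi(z)\le1/K\quad\text{at every point.}
\end{equation}
In particular $z\to\infty$ uniformly as $K\to\infty$. To each point we attach
\[
h=z^2/2,\qquad J=\ln\big(z\,g(s,z)/\kappa_s\big),\qquad a=g(s,z)\Psi(z).
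\]
A \emph{band} is a set of points of the form $\{J_0\le J<J_0+m\}$. Within a band put $H=h-(J-J_0)$. By \eqref{tail},
\begin{equation}\label{weight}
C^{-1}a\le\kappa_se^{J_0-H}/h\le Ca .
\end{equation}
Given an \emph{offset} $H_0\in\{0,N,\dots,(N-1)N\}$, put $H_i=H_0+i\ell$. The \emph{cells} of the band are its nonempty subsets
\[
Q_{i,l}=\big\{H_i\le H<H_i+\ell-N,\quad l\ell\le h-H_i\ln s<(l+1)\ell\big\},\qquad i,l\in\mathbb Z .
\]
Each point of the band lies in a cell for exactly $N-1$ of the $N$ offsets. On $Q_{i,l}$,
\begin{equation}\label{size}
0\le h-H_i<m+\ell,\qquad\text{and $\ln s$ varies by at most }2m/H_i .
\end{equation}
The \emph{colour} of $Q_{i,l}$ is $l$ modulo $N+4$, and the \emph{weight} of a cell $Q$ is $a_Q=\sup_Qa$. Fix $\tau$, and for a set $A$ of points write $\mathcal E(A)=\EE[g(\tau,\xi_\tau);(\tau,\xi_\tau)\in A]$. The next three lemmas are proved in Appendix \ref{app:proofs}.

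\begin{lemma}\label{lem:cell}
Every cell satisfies $\mathcal E(Q)\le(1+\eps_N)\,\ell\,a_Q$.
\end{lemma}

\begin{lemma}\label{lem:colour}
For any band and offset, the cells of one colour have total weight at most $(1+\eps_N)/e$.
\end{lemma}

\begin{lemma}\label{lem:tails}
With $J_*=\ln R+2\ln(1+4\ln R)$ we have $\mathcal E(\{J<0\}\cup\{J\ge J_*\})\le C_N$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix a band. Sum Lemma \ref{lem:cell} over its cells, apply Lemma \ref{lem:colour} to each colour, and average over the offsets. This gives
\[
\mathcal E(\text{band})\le(1+\eps_N)\,\frac{N}{N-1}\cdot\frac{\ell(N+4)}{e}\le(1+\eps_N)\frac me .
\]
The set $\{0\le J<J_*\}$ is covered by at most $J_*/m+1$ bands. Since $G\le K+g$, Lemma \ref{lem:tails} yields
\[
\EE[G(\tau,\xi_\tau)]\le K+C_N+(1+\eps_N)(J_*+m)/e .
\]
Neither $K$ nor $C_N$ depends on $R$, so it suffices to take $N$ large in terms of $\eps$ and $\Lambda$.
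\end{proof}

\section{Conclusion}

The disconnected entry sets of \cite{DFMM} can improve on constant thresholds by any factor below $2$, and by no more than $2$. With a seasonal mean, thresholds still lose nothing in the reflecting regime. In the repelling regime even time-dependent thresholds may keep only a fraction $(e+o(1))/\ln R$ of the optimal profit, and asymptotically no regime is worse.

These are worst-case statements about relative loss. The seasonal means in our examples depend on $R$ and vary rapidly, and the profit comes from a rare price event, so we make no claim about calibrated markets. The sharpness in Theorem \ref{thm:two} concerns constant thresholds. We have not determined the best factor for time-dependent thresholds in the time-homogeneous model.

\appendix
\section{Proofs of the Lemmas of Section \ref{sec:upper}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
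Let $Q=Q_{i,l}$. Let $S$ be $e^{m/H_i}$ times the last date occurring in $Q$, and put $\delta=(2H_iS)^{-1/2}$. For $(s,z)\in Q$ put $\eta=z/\sqrt s$. By \eqref{size},
\[
\ln\eta^2=\ln(2H_i)-1+\frac{h-H_i\ln s+o(1)}{H_i},\qquad\eta=(1+o(1))\,2H_i\delta,\qquad0<\frac1s-\frac1S\le7m\delta^2 .
\]
So on $Q$ the values of $\eta$ lie in an interval of length $(\ell+o(1))\delta$. Extend it by $N^{7/4}\delta$ at each end. The resulting interval $I$ has length $|I|\le(1+\eps_N)\ell\delta$.

Let $\varphi_s$ be the centred normal density with variance $s$. The process
\[
\mathcal M_s=\int_I\frac{\varphi_{S-s}(Sy-\widetilde B_s)}{\varphi_S(Sy)}\,dy,\qquad0\le s<S,
\]
is a nonnegative martingale with $\mathcal M_0=|I|$. Completing the square gives, for $s>0$,
\[
\mathcal M_s=\frac{1}{\sqrt s\,\varphi(\xi_s)}\int_I\varphi_{1/s-1/S}\big(y-\widetilde B_s/s\big)\,dy .
\]
Suppose that $(s,\xi_s)\in Q$. By Chebyshev's inequality the last integral is at least $1-7N^{-1/2}$. By \eqref{tail}, $\sqrt s\,\varphi(\xi_s)=(1+o(1))\Psi(\xi_s)/\delta$. Therefore
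\[
g(s,\xi_s)\le a_Q/\Psi(\xi_s)\le(1+\eps_N)\,a_Q\,\mathcal M_s/\delta ,
\]
and optional stopping proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:colour}]
Let $\cP$ be a finite set of points which lie in distinct cells of the given colour. We must show that $\sum_{p\in\cP}a_p\le(1+\eps_N)/e$. A subscript $p$ marks a quantity evaluated at $p$, and $i_p$ is the first index of its cell. For $p,q\in\cP$ put
\[
\Delta=|\ln(s_p/s_q)|,\qquad\hat h=\max(h_p,h_q),\qquad d(p,q)=|h_p-h_q|+\hat h\Delta .
\]
Call $p$ and $q$ \emph{close} if $d(p,q)\le N^4$.

\emph{Step 1. Removing dominated points.} For each $p$ and each $A\ge N^4$,
\begin{equation}\label{count}
\#\{q\in\cP:d(p,q)\le A\}\le CA^2 .
\end{equation}
Indeed, such a $q$ has $|H_{i_q}-h_p|\le2A$, which leaves at most $CA$ values of $i=i_q$. Given $i$, the number $h_q-H_i\ln s_q$ is within $A$ of $h_p-H_i\ln s_p$, which leaves at most $CA$ cells.

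If $p,q$ are close and $i_q<i_p$, then $H$ is larger at $p$ than at $q$ by at least $N$. By (b) and \eqref{weight}, $a_p\le Ce^{-N}a_q$. Delete every $p$ for which such a $q$ exists. By \eqref{count} this removes at most a fraction $CN^8e^{-N}$ of the total weight. We may thus assume that close points have the same index $i$.

\emph{Step 2. The reward from one point.} Put $\pi_p=\Psi(z_p)$, $x_p=z_p-1/z_p$ and
\[
E_p=\{\xi_{s_p}\ge x_p,\ G(s_p,\xi_{s_p})\ge K\},\qquad F_p=\min\big(g(s_p,\xi_{s_p}),Ng_p\big)\mathbf 1_{E_p}.
\]
Then $\pi_p\le\PP(E_p)\le\Psi(x_p)\le C\pi_p$. We claim that
\begin{equation}\label{gain}
\EE[F_p]\ge(e-\eps_N)\,a_p .
\end{equation}
The variable $U=z_p(\xi_{s_p}-z_p)$ has density $(1+o(1))\pi_pe^{-u}$ on $[-1,N]$. By convexity, $g(s_p,\xi_{s_p})\ge g_p(1+\gamma U)$ for some constant $\gamma\ge0$. If $\gamma\le3$, then $F_p\ge g_p(1+\gamma U)$ when $-1\le U\le(N-1)/3$. If $\gamma>3$, then $F_p\ge g_p(1+3U)$ when $0\le U\le(N-1)/3$. The claim follows from
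\[
\int_{-1}^\infty(1+\gamma u)e^{-u}du=e,\qquad\int_0^\infty(1+3u)e^{-u}du=4>e .
\]

\emph{Step 3. Pairs of points.} Let $p\ne q$ with $s_p\le s_q$, and put $\pi_{pq}=\PP(E_p\cap E_q)$. Let $\omega_{pq}=e^{2-\ell/2}$ if $p,q$ are close, and $\omega_{pq}=e^{-\sqrt{d(p,q)}}$ otherwise. These numbers are symmetric, and $\sum_{q\ne p}\omega_{pq}\le e^{-N}$ by \eqref{count}. We claim that
\begin{equation}\label{pairs}
\pi_{pq}\le C\pi_p\pi_q+\omega_{pq}(\pi_p+\pi_q),\qquad g_q\pi_{pq}\le C\pi_pa_q+\omega_{pq}(a_p+a_q).
\end{equation}
The correlation of $\xi_{s_p}$ and $\xi_{s_q}$ is $\rho=e^{-\Delta/2}$. By Lemma \ref{lem:gauss}(i), $\pi_{pq}\le\Psi(u)$, where $u>0$ and
\begin{equation}\label{joint}
\frac{u^2}2=\frac{(x_p+x_q)^2}{8}\Big(1+\frac{1-\rho}2\Big).
\end{equation}
We distinguish three cases.

(1) \emph{The points are close.} They share an index $i$, so $h_p-h_q>-m-\ell$ by \eqref{size}. Their cells are distinct and have the same colour, so
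\[
|h_p-h_q+H_i\Delta|>(N+3)\ell=m+3\ell .
\]
As $\Delta\ge0$, these two inequalities force $h_p-h_q+H_i\Delta>m+3\ell$. Expanding \eqref{joint},
\begin{align*}
\frac{u^2}2&=\frac{h_p+h_q}2-1+\frac{H_i\Delta}4+o(1)\\
&\ge h_q-2+\frac{(h_p-h_q)+(h_p-h_q+H_i\Delta)}4\ \ge\ h_q-2+\frac\ell2 .
\end{align*}
By \eqref{tail}, $\pi_{pq}\le\omega_{pq}\pi_q$, which gives \eqref{pairs}.

(2) \emph{$\Delta\ge2\ln\hat h$.} Then $\rho\le1/\hat h$, and Lemma \ref{lem:gauss}(ii) gives $\pi_{pq}\le C\pi_p\pi_q$.

(3) \emph{$d=d(p,q)>N^4$ and $\Delta<2\ln\hat h$.} Let $x\le y$ be the numbers $x_p,x_q$ in increasing order. From \eqref{joint},
\[
\frac{u^2}2\ge\frac{x^2}2+\frac{y^2-x^2}8+\frac{y^2(1-\rho)}{16}.
\]
Since $1-\rho\ge\min(\Delta,1)/4$, \eqref{tail} gives
\[
\pi_{pq}\le C(\pi_p+\pi_q)\exp\Big(-\frac{|h_p-h_q|+\hat h\min(\Delta,1)}{32}\Big)\le C(\pi_p+\pi_q)\,e^{-d^{9/10}/32}.
\]
For the last inequality, note that $\hat h\le d\le3\hat h\ln\hat h$ when $\Delta>1$. Next, $g=\kappa_se^J/z$ and (b) give
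\[
g_q/g_p\le e^me^{\Lambda\Delta}z_p/z_q\le Ce^md^{2\Lambda+1}.
\]
As $m\le d^{3/4}$ and $d>N^4$, both inequalities in \eqref{pairs} follow for large $N$.

\emph{Step 4. A threshold rule.} For $\cP'\subseteq\cP$, stop at the first date at which one of the events $E_p$, $p\in\cP'$, occurs. This rule has the form in (c). Its reward is nonnegative. If $E_q$ is the only event to occur up to time $s_q$, the reward is at least $K$ and at least $F_q$, and this happens for at most one $q$. Writing $\sum'$ for a sum over $p\in\cP'\setminus\{q\}$ with $s_p\le s_q$, we get
\[
1\ge K\sum_{q\in\cP'}\Big(\pi_q-{\sum}'\pi_{pq}\Big),\qquad1\ge\sum_{q\in\cP'}\Big(\EE[F_q]-Ng_q{\sum}'\pi_{pq}\Big).
\]
Put $\pi(\cP')=\sum_{p\in\cP'}\pi_p$. By \eqref{pairs} the first inequality gives
\[
1\ge K\pi(\cP')\big(1-2e^{-N}-C\pi(\cP')\big).
\]
So no subset has $\pi(\cP')\in(2/K,3/K]$. Each $\pi_p$ is at most $1/K$ by \eqref{rare}, and hence $\pi(\cP)\le2/K$. The second inequality with $\cP'=\cP$, together with \eqref{gain} and \eqref{pairs}, now gives
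\[
1\ge\big(e-\eps_N-2Ne^{-N}-CN/K\big)\sum_{p\in\cP}a_p .
\]
Taking $K\ge N^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
Fix a date $s$. On $\{g(s,\cdot)>0\}$ the function $J$ increases continuously from $-\infty$ to $\infty$. Let $z^0=z^0_s$ be its zero. Put $g^0=g(s,z^0)=\kappa_s/z^0$, and for a point $(s,z)$ put $x=h-(z^0)^2/2$.

The lower slope bound in (a) shows that every point has $z\ge z^0-1/z^0$, so $x\ge-1$. For $z\ge z^0$ the upper slope bound gives $g\le g^0(1+Rx)$, and hence $e^J\le R(1+x)^2$. If $J\ge J_*$ it follows that $x\ge4\ln R$, so $g\le g^0e^{x/4}(1+x)$. If $J<0$ then $g\le g^0$. In both cases
\begin{equation}\label{envelope}
g(s,z)\le4g^0e^{x/2}.
\end{equation}

Let $Q=Q_{i,l}$ be a cell of the band with $J_0=0$, and let $\mathbb S_Q=\{s:(s,z^0_s)\in Q\}$. For these dates $H_i\le(z^0)^2/2<H_i+\ell$, so $g^0\le C_Na_Q/\Psi(\sqrt{2H_i})$. By \eqref{size}, \eqref{tail} and Lemma \ref{lem:gauss}(iii), for integers $j\ge-1$,
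\[
\PP\Big(\max_{s\in\mathbb S_Q}\xi_s\ge\sqrt{2(H_i+j)}\Big)\le C_N(j+2)e^{-j}\,\Psi\big(\sqrt{2H_i}\big).
\]
By \eqref{envelope}, the dates in $\mathbb S_Q$ contribute to the expectation in the lemma at most
\[
C_Na_Q\sum_{j\ge-1}(j+2)e^{-j/2}\le C_Na_Q .
\]
Every date belongs to some $\mathbb S_Q$ for some offset. Sum over cells and offsets, and apply Lemma \ref{lem:colour}.
\end{proof}

\section{Some Gaussian Estimates}

We use the standard relations
\begin{equation}\label{tail}
\Psi(z)\sim\varphi(z)/z\quad(z\to\infty),\qquad\Psi(z')\le\Psi(z)e^{-(z'^2-z^2)/2}\quad(z'\ge z\ge0).
\end{equation}
In particular $\Psi(z-1/z)\le C\Psi(z)$ for $z\ge1$.

\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'$ be jointly Gaussian standard normal variables with correlation $\rho\in[0,1]$, and let $2\le x\le y$. The following hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] $\PP(\xi\ge x,\xi'\ge y)\le\Psi(u)$, where $u>0$ and $u^2=\frac14(x+y)^2\big(1+\frac{1-\rho}2\big)$.
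\item[(ii)] If $\rho\le2/y^2$ then $\PP(\xi\ge x,\xi'\ge y)\le C\Psi(x)\Psi(y)$.
\item[(iii)] For $z\ge1$ and $s_0,\Delta>0$, $\ \PP\big(\sup_{s_0\le s\le s_0e^\Delta}\xi_s\ge z\big)\le C(1+z^2\Delta)\Psi(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), the event implies $\xi+\xi'\ge x+y$. The sum has variance $2(1+\rho)$, and $2/(1+\rho)\ge1+(1-\rho)/2$.

For (ii), the joint density at $(x+t,y+t')$ with $t,t'\ge0$ is at most
\[
C\varphi(x+t)\varphi(y+t')e^{\rho(x+t)(y+t')}.
\]
Moreover $\rho(x+t)(y+t')\le2+t+t'+(t^2+t'^2)/2$. Integrating gives the bound $C\varphi(x)\varphi(y)/((x-1)(y-1))$, and \eqref{tail} applies.

For (iii), the reflection principle bounds the probability over an interval $[s,se^{1/z^2}]$ by $2\Psi(ze^{-1/(2z^2)})\le C\Psi(z)$. At most $1+z^2\Delta$ such intervals are needed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} V.I. Arkin and A.D. Slastnikov (2013). Threshold strategies in optimal stopping problem for diffusion processes and free-boundary problem. arXiv:1306.1080.
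\bibitem{CI} S. Christensen and A. Irle (2017). A general method for finding the optimal threshold in discrete time. arXiv:1710.08250.
\bibitem{DFMM} T. De Angelis, G. Ferrari, R. Martyr and J. Moriarty (2016). Optimal entry to an irreversible investment plan with non convex costs. arXiv:1602.03106.
\bibitem{DFM} T. De Angelis, G. Ferrari and J. Moriarty (2015). A nonconvex singular stochastic control problem and its related optimal stopping boundaries. \emph{SIAM J. Control Optim.} 53(3). arXiv:1405.2442.
\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti and S. Villeneuve (2006). Irreversible investment in alternative projects. \emph{Econom. Theory} 28.
\bibitem{EFKT} R. El-Yaniv, A. Fiat, R.M. Karp and G. Turpin (2001). Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30.
\bibitem{GMZ} A. Goldenshluger, Y. Malinovsky and A. Zeevi (2024). Optimal single threshold stopping rules and sharp prophet inequalities. arXiv:2404.12949.
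\bibitem{GP} X. Guo and H. Pham (2005). Optimal partially reversible investment with entry decision and general production function. \emph{Stochastic Process. Appl.} 115.
\bibitem{LS} J.J. Lucia and E.S. Schwartz (2002). Electricity prices and power derivatives: evidence from the Nordic Power Exchange. \emph{Rev. Derivatives Res.} 5.
\bibitem{McD} R.L. McDonald (1998). Real options and rules of thumb in capital budgeting. Working paper, Northwestern University.
\bibitem{MS} R. McDonald and D. Siegel (1986). The value of waiting to invest. \emph{Quart. J. Econom.} 101.
\bibitem{Pi} J. Pickands III (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145.
\bibitem{RS} H. Robbins and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41.
\bibitem{SC} E. Samuel-Cahn (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12.
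\bibitem{To} D.M. Topkis (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26.
\bibitem{Vi} S. Villeneuve (2007). On threshold strategies and the smooth-fit principle for optimal stopping problems. \emph{J. Appl. Probab.} 44.
\end{thebibliography}
\end{document}
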